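# Computer control of autoregulated gene expression: A logarithmic law for the least protein variance with a finite-state promoter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protein variance that can be held in a cell population by inputs common to all cells is studied for a gene whose promoter has $n$ states and responds to its own protein. The mRNA and protein kinetics are first order, and the promoter propensities have bounded logarithmic slope. Suppose that the promoter rates at the reference level $\mu$ total at most $L$ per protein lifetime. It is shown that no such controller keeps the mean-square tracking error below a constant times $\mu/(\log L)^{n-1}$, provided that this ratio is large enough. When $\mu$ is large and $L$ exceeds a fixed power of $\mu$, this order is attained by periodic inputs, acting on a gene with separately actuated promoter reactions and short-lived mRNA. Without a limit on the rates, a three-state mass-action promoter of the same kind can hold any protein distribution to any accuracy. The proofs treat the exact jump process, with no moment closure.

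**Keywords:** Gene expression network; moment control; fundamental limitations; periodic control; branching programs.

## I. Introduction

Light-inducible genes allow a computer to regulate a population of living cells [1]. The computer may run any algorithm, but it sends the same signal to every cell. It can therefore correct the population mean, while it cannot react to the fluctuations of an individual cell. A basic question is how narrow a protein distribution can be held in this way.

Briat and Khammash [2] answered this question at equilibrium for constitutive gene expression. With transcription and mRNA degradation as inputs, PI control locally assigns the protein mean and variance, but the variance always exceeds the mean. They left open the case of non-affine propensities and the control of higher moments. Later work treated mean control with dimerization [3] and the numerical approximation of reachable means and variances [4]. Pulsed inputs are also known to reduce expression noise in certain circuits [5], [6].

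Autoregulation is the natural source of non-affine propensities, and it can bring the variance below the mean [7]. For constant mass-action rates, Owen and Horowitz [8] proved that the steady-state logarithmic sensitivity of a kinetic scheme is bounded by its number of states. That result does not cover driven promoters. The limits of Lestas, Vinnicombe and Paulsson [9] allow the cell an arbitrary memory, and the tradeoffs in [10] concern stationary networks of mutually regulating species. None of these results determines what a time-varying common input can achieve with a given amount of memory in the cell.

This problem is solved here, up to constant factors, for promoters with $n$ states and rates at most $L$. In the range of $\mu$ and $L$ given in Corollary 6, the least sustainable value of $\mathbf E[(X_2-\mu)^2]$, where $X_2$ is the protein count, is of order

$$\frac{\mu}{(\log L)^{n-1}}.$$

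The case $n=1$ gives the order found in [2], and each further promoter state gains one logarithm. The lower bound holds for all time-varying inputs. The matching controller is periodic and uses no measurement. We also show that, with unrestricted rates, one three-state gene can hold any distribution approximately. In the approximation theorem of [11], by comparison, the network is built from the target distribution.

The exponent comes from a connection with complexity theory. A driven promoter resembles a bounded-width branching program that estimates the bias of a coin. Time-varying finite-memory tests go back to Cover [12], and their resolution was determined by Brody and Verbin [13] and Steinberger [14]. Lemma 1 adapts their collision and restriction argument, and the nested tests of Section IV are the alternating AND–OR trees used in [13], [15]. The main new step is Theorem 3. It turns an open-loop sensitivity estimate into a variance bound for the closed loop, in which the promoter itself moves the quantity that it senses.

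*Outline:* Section II states the problem. The lower bound is proved in Section III, and the controllers are constructed in Section IV. Section V contains examples.

*Notations:* We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $z_+=\max\{z,0\}$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$, and $D_kW(x)=W(x+e_k)-W(x)$. The $\ell^1$ norm of a signed measure is $|\cdot|_1$.

## II. Problem Statement

### A. General framework

The state of a cell is $(G,X_1,X_2)\in[n]\times\mathbb N^2$. Here $G$ is the promoter state, and $X=(X_1,X_2)$ counts mRNA and protein molecules. Time is measured in protein lifetimes. The reactions downstream of the promoter are those of [2], with mass-action kinetics:

$$\text{mRNA}\xrightarrow{\gamma_r(t)}\emptyset,\qquad \text{mRNA}\xrightarrow{k_p(t)}\text{mRNA}+\text{protein},\qquad \text{protein}\xrightarrow{1}\emptyset .$$

The promoter has finitely many reactions, indexed by $\alpha$. When $G=i_\alpha$, reaction $\alpha$ fires at rate

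$$u_\alpha(t)\,\phi_\alpha(X_2).$$

It sends $G$ to $j_\alpha$ and releases $\nu_\alpha\in\{0,1\}$ transcripts. The case $j_\alpha=i_\alpha$ is allowed. The protein acts catalytically, so its sequestration by the promoter is not modeled. A sum over the reactions with $i_\alpha=i$ is written $\sum_{\alpha|i}$.

The promoter has *order* $h\ge1$ if every $\phi_\alpha:[0,\infty)\to[0,\infty)$ is positive on $[1,\infty)$ and

$$|\log\phi_\alpha(y)-\log\phi_\alpha(y')|\le h\,|\log y-\log y'|,\qquad y,y'\ge1. \tag{1}$$

The functions $1$, $y$ and $1/(1+y)$ have order one. Hill functions with coefficient at most $h$ have order $h$. If the process explodes, we set $X_2=\infty$ afterwards.

### B. Common inputs and tracking error

The inputs $u_\alpha$, $\gamma_r$ and $k_p$ are arbitrary nonnegative, measurable and locally bounded functions of time. This covers every controller that acts on the moments or the distribution of an infinite population, since such a controller generates a deterministic signal.

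Given a reference $\mu\ge1$, the inputs have *speed at most* $L\ge2$ if

$$\sum_\alpha q_\alpha(t)\le L\quad\text{for all }t,\qquad\text{where } q_\alpha(t):=u_\alpha(t)\phi_\alpha(\mu). \tag{2}$$

No limit is placed on $\gamma_r$ or $k_p$. The tracking error is

$$\mathcal E(t):=\mathbf E[(X_2(t)-\mu)^2],$$

which is the protein variance plus the squared error of the mean. For fixed $n$ and $h$, let $\sigma^2(\mu,L)$ be the infimum of $\limsup_{t\to\infty}\mathcal E(t)$ over all $n$-state promoters of order $h$, all inputs of speed at most $L$ and all initial states. The problem is to find the order of $\sigma^2(\mu,L)$.

## III. Fundamental Limitations

Over a window of length $\tau$, protein degradation injects a variance of about $\mu\tau$. We show that no promoter can cancel this noise when $\tau$ is a small multiple of $(\log L)^{-(n-1)}$.

### A. Preliminaries

A *program* of width $w$ and length $N$ consists of sets $S_0,\dots,S_{N-1}$ with at most $w$ elements, the set $S_N=\{0,1\}$, a start state $z_0\in S_0$, and maps $g_l^0,g_l^1:S_{l-1}\to S_l$. At layer $l$, an independent fair coin selects which of the two maps is applied to $z_{l-1}$ to give $z_l$.

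Let $v_l(z)$ be the probability of ending at $1$ from $z\in S_l$. The acceptance probability and the influence of the program are

$$P:=v_0(z_0),\qquad I:=\sum_{l=1}^N\mathbf E\left|v_l(g_l^1z_{l-1})-v_l(g_l^0z_{l-1})\right| .$$

We need a version of the bounds in [13], [14] that is relative to $P$.

**Lemma 1.** For every integer $b\ge2$, a program of width $w$ and length at most $N$ satisfies

$$I\le b^{w-1}\left(2P+(w-1)N^22^{1-b}\right).\qquad\triangle$$

*Proof.* We use induction on $w$. If $w=1$, only the last layer contributes, and its contribution is at most $2P$.

Let $w\ge2$, and add unreachable states so that every set but the last has $w$ elements. Exchanging $g_l^0z$ and $g_l^1z$ at a state $z$ changes neither $P$ nor $I$. We may thus assume that $v_l(g_l^1z)\ge v_l(g_l^0z)$ for all $l$ and $z$.

Call a layer *active* if it is the last one or if one of its maps is not injective. In any other layer both maps are bijections. The nonnegative differences $v_l(g_l^1z)-v_l(g_l^0z)$ then sum to zero over $z$, so the layer contributes nothing.

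Number the active layers consecutively and divide them into $b$ classes modulo $b$. Choose a class and fix all coins outside it. Composing each layer of the class with the fixed maps that follow it gives a restricted program, whose acceptance probability has mean $P$. The coins after layer $l$ are independent of $z_{l-1}$. By Jensen's inequality, the contribution of the class to $I$ is therefore at most the mean influence of the restricted program.

Between two consecutive layers of the class lie $b-1$ active layers. Each independently receives a noninjective map with probability at least $1/2$. Except with probability at most $N2^{1-b}$, every such gap contains a noninjective map, and the restricted program has width $w-1$. In the exceptional case its influence is at most $N$. Summing over the classes gives

$$I\le b\left[b^{w-2}\left(2P+(w-2)N^22^{1-b}\right)+N^22^{1-b}\right],$$

which implies the claim. ∎

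### B. Sensitivity of a driven promoter

The *frozen promoter* is the Markov chain on $[n]$ with rates $q_\alpha(t)$. Let $Q$ be its generator and $p_{ik}(s,t)$ its transition probabilities. Fix $\tau\le1$. For bounded measurable $r:[0,\tau]\times[n]\to[0,\infty)$, define

$$\mathcal Rr(s,i):=\int_s^\tau\sum_kp_{ik}(s,t)\,r(t,k)\,dt,\qquad \|r\|:=\sup_{s,i}\mathcal Rr(s,i),$$

$$\mathcal Kr(s,i):=\sum_{\alpha|i}q_\alpha(s)\int_s^\tau\sum_k|p_{j_\alpha k}(s,t)-p_{ik}(s,t)|\,r(t,k)\,dt .$$

If $r$ is viewed as a production rate, then $\mathcal Rr$ is the expected future production. The function $\mathcal Kr$ measures how strongly promoter jumps change it.

By (2), $p_{kk}(s,t)\ge e^{-1}$ when $t-s\le1/L$. Covering $[0,\tau]$ by at most $2L$ such intervals yields

$$\int_0^\tau\sum_kr(t,k)\,dt\le6nL\,\|r\|. \tag{3}$$

**Lemma 2.** Under (2), we have $\|\mathcal Kr\|\le H\|r\|$ for all such $r$, where

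$$H:=2\left\lceil\log_2(36n^2L^3)\right\rceil^{n-1}.\qquad\triangle \tag{4}$$

*Proof.* By Fubini's theorem, $\mathcal R\mathcal Kr(s,i)=\int_s^\tau\sum_kI_{ik}(s,t)r(t,k)\,dt$, with

$$I_{ik}(s,t):=\int_s^t\sum_\alpha p_{ii_\alpha}(s,v)\,q_\alpha(v)\,|p_{j_\alpha k}(v,t)-p_{i_\alpha k}(v,t)|\,dv .$$

Construct the frozen promoter on $[s,t]$ from independent Poisson processes of intensities $2q_\alpha$, with a fair coin at each point. At a point of type $\alpha$, heads sends $i_\alpha$ to $j_\alpha$ and fixes the other states, while tails does nothing. Given the points, this is a program of width $n$. We start it at $i$ and accept if it ends at $k$. Its length $N$ is Poisson with mean at most $2L$, so $\mathbf E[N^2]\le6L^2$. Its acceptance probability has mean $p_{ik}(s,t)$.

The influence is a sum over the Poisson points. By the Mecke formula [16], its mean is obtained by inserting a point of type $\alpha$ at time $v$ and integrating the expected contribution against $2q_\alpha(v)\,dv$. The points before and after $v$ are independent, so Jensen's inequality gives $\mathbf E[I]\ge2I_{ik}(s,t)$.

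Lemma 1 with $b=\lceil\log_2(36n^2L^3)\rceil$ now gives

$$I_{ik}(s,t)\le b^{n-1}\left(p_{ik}(s,t)+\frac1{6nL}\right).$$

Integrating against $r$ and using (3) completes the proof. ∎

### C. Lower bound for the closed loop

**Theorem 3.** Consider any $n$-state promoter of order $h$, any inputs of speed at most $L$ and any initial distribution. With $H$ given by (4), put

$$\tau:=\frac1{2^{12}hH},\qquad m:=\mu\tau .$$

If $m\ge12$, then

$$\mathcal E(t)+\mathcal E(t+\tau)\ge\frac m{3000}\qquad\text{for all }t\ge0.\qquad\triangle$$

*Proof.* By a time shift we may take $t=0$. We construct a predictor $W$ of $X_2(\tau)$, show that each protein degradation lowers it by at least $1/2$, and evaluate it along the true process.

*Step 1: an auxiliary cell.* Let $\mathcal B:=[\mu-4m,\mu+4m]$, and let $\bar y$ be the point of $\mathcal B$ nearest to $y$. Put $\eta_\alpha(y):=\phi_\alpha(\bar y)/\phi_\alpha(\mu)-1$. By (1),

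$$|\eta_\alpha|\le\beta:=16h\tau=\frac1{256H},\qquad|\eta_\alpha(y+1)-\eta_\alpha(y)|\le\frac{4h}\mu. \tag{5}$$

Let $\mathcal P$ be the generator of the three downstream reactions. Molecules $x$ present at time $s$ contribute, on average,

$$A(s,x):=\kappa(s)x_1+e^{s-\tau}x_2,\qquad\kappa(s):=\int_s^\tau k_p(t)\,e^{-\int_s^t\gamma_r}\,e^{t-\tau}dt,$$

proteins at time $\tau$. Thus $(\partial_s+\mathcal P)A=0$.

Set $\rho(s,i):=\kappa(s)\sum_{\alpha|i}q_\alpha(s)\nu_\alpha$. This production rate may be very large in rarely visited states, so we truncate it. Take a Lipschitz function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,7m]$ and to $0$ on $[8m,\infty)$, and solve

$$-\partial_sV=QV+\psi(V)\rho,\qquad V(\tau,\cdot)=0 .$$

Put $\chi:=\psi(V)$, so that $V=\mathcal R(\chi\rho)$. In backward time, the largest component of $V$ cannot increase once it reaches $8m$. Hence

$$\|\chi\rho\|\le8m,\qquad\text{and}\quad V>7m\ \text{ wherever }\chi<1. \tag{6}$$

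In the *auxiliary cell*, reaction $\alpha$ fires at rate $q_\alpha(s)(1+\eta_\alpha(X_2))$. It releases its transcript, if it has one, only with probability $\chi(s,i_\alpha)$. The generator is

$$\tilde{\mathcal L}W=\mathcal PW+\sum_{\alpha|i}q_\alpha(1+\eta_\alpha(x_2))\,\Delta_\alpha W,$$

$$\Delta_\alpha W:=W(s,j_\alpha,x)-W(s,i_\alpha,x)+\chi(s,i_\alpha)\,\nu_\alpha D_1W(s,j_\alpha,x).$$

Write $\tilde{\mathbf E}$ for the expectation in this cell, started from $(i,x)$ at time $s$. Abbreviate $\int_s^\tau r(t,G(t))\,dt$ by $\int r$. Dynkin's formula for $\mathcal Rr$ gives

$$\left|\tilde{\mathbf E}\!\int r-\mathcal Rr(s,i)\right|\le\beta\,\tilde{\mathbf E}\!\int\mathcal Kr .$$

Iterate this inequality using Lemma 2. The remainder tends to zero by (3), since $\beta H<1/2$. We obtain

$$\tilde{\mathbf E}\!\int r\le2\|r\|,\qquad\left|\tilde{\mathbf E}\!\int r-\mathcal Rr(s,i)\right|\le2\beta H\|r\|. \tag{7}$$

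Define $W(s,i,x):=\tilde{\mathbf E}[X_2(\tau)]$, which solves $(\partial_s+\tilde{\mathcal L})W=0$. Dynkin's formula for $A$ shows that $U:=W-A$ lies between $(1-\beta)\tilde{\mathbf E}\int\chi\rho$ and $(1+\beta)\tilde{\mathbf E}\int\chi\rho$. By (6) and (7),

$$|U-V|\le32\beta Hm\le m,\qquad0\le U\le9m. \tag{8}$$

In particular, $D_1W$, $D_2W$ and $\Delta_\alpha W$ are bounded.

*Step 2: the feedback does not cancel one molecule.* Put

$$d:=\sup|D_2W|,\qquad J(s,i):=\sum_{\alpha|i}q_\alpha(s)\sup_x|\Delta_\alpha W(s,x)| .$$

Taking differences in the backward equation gives

$$(\partial_s+\tilde{\mathcal L}-\gamma_r)D_1W=-k_p\,D_2W(s,i,x+e_1),$$

$$(\partial_s+\tilde{\mathcal L}-1)D_2W=-\sum_{\alpha|i}q_\alpha\,[\eta_\alpha(x_2+1)-\eta_\alpha(x_2)]\,\Delta_\alpha W(s,x+e_2).$$

The terminal values are $0$ and $1$, respectively. The Feynman–Kac formula, together with (5) and (7), yields

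$$|D_1W|\le2d\kappa(s),\qquad|D_2W-e^{s-\tau}|\le\frac{8h}\mu\|J\|. \tag{9}$$

It also shows that $D_1W\ge0$ if $D_2W\ge0$ everywhere.

To estimate $J$, rewrite the backward equation as $(\partial_s+\mathcal P+Q)W=-\Phi$, where

$$\Phi:=\sum_{\alpha|i}q_\alpha\left[\chi\nu_\alpha D_1W(s,j_\alpha,x)+\eta_\alpha\Delta_\alpha W\right].$$

By (9), $|\Phi|\le r:=2d\chi\rho+\beta J$. The operator $\mathcal P+Q$ generates two independent processes: the frozen promoter and a process $X^0$ without transcription. Therefore

$$W(s,i,x)=A(s,x)+\int_s^\tau\sum_kp_{ik}(s,t)\,\mathbf E\left[\Phi(t,k,X^0(t))\mid X^0(s)=x\right]dt .$$

On the right, only $p_{ik}$ depends on $i$. Subtracting the formulas for $j_\alpha$ and $i_\alpha$ gives $J\le\mathcal Kr+2d\chi\rho$. By Lemma 2 and (6),

$$\|J\|\le16(H+1)dm+\beta H\|J\|,\qquad\text{so}\qquad\|J\|\le64Hdm .$$

The second bound in (9) becomes $|D_2W-e^{s-\tau}|\le512hH\tau d=d/8$. Hence $d\le8/7$, and

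$$D_2W\ge e^{-\tau}-\tfrac17\ge\tfrac12,\qquad D_1W\ge0. \tag{10}$$

*Step 3: return to the true cell.* Let $\mathcal L$ be the true generator and $Z:=W-\mu$. When $x_2\in\mathcal B$, the two cells differ only by the withheld transcripts. Thus

$$(\partial_s+\mathcal L)Z=(1-\chi)\sum_{\alpha|i}q_\alpha(1+\eta_\alpha)\nu_\alpha D_1W(s,j_\alpha,x)\ge0 .$$

This drift vanishes unless $\chi<1$. In that case (6) and (8) give $W\ge(1-\tau)(\mu-4m)+6m\ge\mu$. So $Z\,(\partial_s+\mathcal L)Z\ge0$ whenever $x_2\in\mathcal B$.

Among the squared jumps of $Z$, keep only those caused by protein degradation. By (10),

$$(\partial_s+\mathcal L)Z^2\ge x_2/4\ge\mu/8,\qquad x_2\in\mathcal B .$$

Let $\Omega$ be the event that $X_2(s)\notin\mathcal B$ for some $s\in[0,\tau]$. Let $\theta$ be the first such time, with $\theta=\tau$ off $\Omega$. Write $Z_\theta$ and $A_\theta$ for the values of $Z$ and $A$ along the process at time $\theta$.

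Before $\theta$, the promoter rates and $X_2$ are bounded, and $X_1-X_1(0)$ is dominated by a Poisson variable. Dynkin's formula thus applies conditionally on the initial state, and

$$\mathbf E\left[Z_\theta^2;\,X_2(0)\in\mathcal B\right]\ge\frac m8\,(1-\mathbf P(\Omega)). \tag{11}$$

*Step 4: comparison with the tracking error.* Later transcripts can only add proteins, so $\mathbf E[X_2(\tau)\mid\mathcal F_\theta]\ge A_\theta$, where $\mathcal F_\theta$ is the history up to $\theta$. Jensen's inequality gives

$$\mathbf E[(A_\theta-\mu)_+^2]\le\mathcal E(\tau). \tag{12}$$

Off $\Omega$ we have $Z_\theta=X_2(\tau)-\mu$. If $X_2(0)\in\mathcal B$, then $X_2(\theta)\ge\mu-4m-1$, and (8) gives $|Z_\theta|\le(A_\theta-\mu)_++9m$. The left side of (11) is therefore at most

$$3\mathcal E(\tau)+162m^2\,\mathbf P(\Omega). \tag{13}$$

It remains to bound $\mathbf P(\Omega)$. If $X_2(\theta)>\mu+4m$, then $A_\theta-\mu\ge m$. By (12), this has probability at most $\mathcal E(\tau)/m^2$.

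If $X_2(\theta)<\mu-4m$, then either $X_2(0)<\mu-m$, or more than $3m$ out of $\lceil\mu-m\rceil$ tagged initial proteins decay by time $\tau$. The first event has probability at most $\mathcal E(0)/m^2$. The number of decays is binomial with mean at most $m$, so the second has probability at most $e^{-m}$ by Chernoff's bound.

With $\Sigma:=\mathcal E(0)+\mathcal E(\tau)$, we get $\mathbf P(\Omega)\le\Sigma/m^2+e^{-m}$. Combining this with (11) and (13) gives

$$m/8\le166\,\Sigma+163\,m^2e^{-m}.$$

For $m\ge12$ the last term is at most $m/16$, and the theorem follows. ∎

### D. Concluding remarks

Since the bound holds on every window, it also limits the time-averaged error. By conditioning, it extends to random inputs that are independent of the reaction noise of the cell. It thus covers controllers driven by noisy measurements of other cells.

## IV. Variance and Distribution Control

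We now show that the limit is attained. A periodic signal makes each promoter test the protein level of its own cell and transcribe according to the outcome.

### A. Problem formulation

Let $n\ge2$, and let $k_p>0$ be constant. The *programmable promoter* has the following reactions, each with its own input:

- a protein-independent transition $i\to j$ for each $i\ne j$;
- one sensing transition $1\to2$, with propensity function $\phi$;
- protein-independent transcription in state $1$, which leaves the state unchanged.

For a fixed protein count $y$, we define three ideal instructions:

- $\mathrm{move}(i,j)$ sends state $i$ to $j$ and fixes the other states;
- $\mathrm{sense}(a)$ sends state $1$ to $2$ with probability $1-e^{-a\phi(y)}$ and fixes the other states;
- $\mathrm{fire}(F_l)$, with $F_l\ge0$, leaves the state unchanged and marks a transcription pulse.

A *reset* is the list $\mathrm{move}(j,1)$, $j=2,\dots,n$. A *schedule* is a list of $N-1$ instructions that begins with a reset. Its *response* is

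$$f(y):=\sum_lF_l\,\mathbf P_y(\text{the state is }1\text{ at the }l\text{th fire instruction}).$$

Put $F:=\max\{1,\sum_lF_l\}$.

To run a schedule with period $T\le1/2$, set $\gamma_r:=(k_p+N)/T^2$ and divide each period into $N$ equal slots. The last slot is idle. In each other slot, only the input of the corresponding instruction is nonzero. For move, sense and fire its value is, respectively,

$$\frac NT\log\frac NT,\qquad\frac{aN}T,\qquad NF_l\left(1+\frac{\gamma_r}{k_p}\right). \tag{14}$$

Let $P_t$ be the semigroup of the birth–death process with birth rate $f(y)$ and death rate $y$. Its stationary distribution is

$$\pi_f(y)\propto f(0)\cdots f(y-1)/y!\,. \tag{15}$$

### B. Feedback without measurement

**Lemma 4.** Let $\Lambda(t)$ be the distribution of $X_2(t)$ under the inputs (14), from any initial state. There is an absolute constant $C$ such that $\limsup_t\mathbf E[X_2(t)^4]\le CF^4$ and, for every $t_0\ge1$,

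$$\limsup_{t\to\infty}|\Lambda(t)-\pi_f|_1\le Ct_0F^2T+\sup_\Lambda|\Lambda P_{t_0}-\pi_f|_1 .$$

The supremum is over distributions $\Lambda$ with mean at most $CF$. $\triangle$

*Proof.* Only transcripts that are translated at least once matter. They can be generated from Poisson *candidates*, arriving at rate $NF_l$ during the $l$th fire slot and accepted when $G=1$. The mean number of candidates per period is at most $FT$.

Each candidate carries an independent life history. Its number $\zeta\ge1$ of translations is geometric, with $\mathbf P(\zeta>1)=k_p/(k_p+\gamma_r)\le T$. Its last translation occurs after an exponential time of rate $\gamma_r$. This time exceeds $T/N$ with probability at most $T$.

Accepting every candidate gives a Poisson sum that dominates $X_2$, apart from the vanishing contribution of the initial molecules. A protein with lifetime $\vartheta$ meets at most $\vartheta/T+2$ periods. The $j$th cumulant of the sum is therefore at most $FT(1/T+2)\mathbf E[\zeta^j]\le2F\,\mathbf E[\zeta^j]$. This proves the moment bound.

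Consider the period beginning at $kT$. Because of the idle slot, an older transcript is translated after $kT$ with probability at most $2FT^2+o(1)$ as $k\to\infty$. At this cost we may delete all older transcripts.

Given $X_2(kT)=y$, count the candidates of the period and the decays of these $y$ proteins. Two or more such events occur with probability at most $T^2(F+y)^2$.

If the only event is a candidate, then $X_2=y$ until it arrives. The promoter then follows the ideal schedule up to that time, unless a move fails. Each move fails with probability at most $T/N$. An accepted candidate adds exactly one protein at the end of the period, except with probability at most $3T$.

The one-period kernel is consequently within $CT^2(F+y)^2$, in $\ell^1$, of

$$\delta_y+Tf(y)(\delta_{y+1}-\delta_y)+Ty(\delta_{y-1}-\delta_y).$$

The same is true of $\delta_yP_T$, since $f\le F$. The moment bound gives

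$$|\Lambda((k+1)T)-\Lambda(kT)P_T|_1\le CF^2T^2$$

for large $k$. Sum these errors over $\lceil t_0/T\rceil$ periods, using that $P_t$ is an $\ell^1$ contraction. Finally, $X_2$ changes within a late period with probability at most $CFT$, which covers the intermediate times. ∎

### C. Nominal and robust variance control

**Theorem 5.** Let $n\ge2$ and $k_p>0$. Take the programmable promoter with $\phi(y)=y$ if $n$ is even, and $\phi(y)=1/(1+y)$ if $n$ is odd. There are constants $\mu_0$ and $C$, depending only on $n$ and $k_p$, with the following property. If

$$\mu\ge\mu_0,\qquad L\ge\mu^{2n+51},\qquad(\log L)^{n-1}\le\mu,$$

then there are a constant $\gamma_r\le L$ and periodic inputs of speed at most $L$ such that, from every initial state,

$$\limsup_{t\to\infty}\mathcal E(t)\le\frac{C\mu}{(\log L)^{n-1}}. \tag{16}$$

If the true translation rate is any constant in $[k_p/2,2k_p]$, the same inputs keep both the variance and $|\mathbf E[X_2(t)]-\mu|$ asymptotically below the right side of (16). $\triangle$

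*Proof.* Let $M:=\lceil L^{1/(2n+51)}\rceil\ge\mu$. Let $\varepsilon\in(0,1)$ solve $\varepsilon=(1-\varepsilon)^M$, and put $\ell:=\log(1/\varepsilon)$. For $M\ge4$ we have $1/M\le\varepsilon\le M^{-1/2}$. Thus $\frac12\log M\le\ell\le\log M$, and $\ell$ is as large as needed when $\mu_0$ is large.

*Nested tests.* Let $\mathsf T_1$ be the list $\mathrm{move}(2,1)$, $\mathrm{sense}(\ell/\phi(\mu))$. For $k\le n-2$, define $\mathsf T_{k+1}$ as follows:

1. $\mathrm{move}(k+2,1)$;
2. repeat $M$ times: $\mathsf T_k$, then $\mathrm{move}(1,k+2)$;
3. $\mathrm{move}(j,1)$ for $j=2,\dots,k+1$.

By induction, $\mathsf T_k$ preserves the set $[k+1]$ and fixes the other states. From any state of $[k+1]$, it ends in state $1$ with probability $p_k(y)$, where

$$p_1=e^{-\ell\phi(y)/\phi(\mu)},\qquad p_{k+1}=(1-p_k)^M. \tag{17}$$

Indeed, $\mathsf T_{k+1}$ ends in state $1$ exactly when none of the $M$ inner tests does.

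The schedule consists of a reset, $\mathsf T_{n-1}$ and $\mathrm{fire}(\mu/\varepsilon)$. Its response is $f=\mu p_{n-1}/\varepsilon$. We have $N\le CM^{n-2}$ and $\mu\le F\le M^2$. Choose $T:=F^{-12}$. By (14), the speed and $\gamma_r$ are at most $CM^{2n+50}$, which is at most $L$ for large $\mu_0$.

*Slope of the response.* Put $\xi_0:=\log(\phi(y)/\phi(\mu))$ and $\xi_k:=\log(p_k/\varepsilon)$. Then

$$\xi_1=\ell(1-e^{\xi_0}),\qquad\xi_{k+1}=\ell+M\log(1-\varepsilon e^{\xi_k})\quad(k\ge1).$$

Both maps are decreasing and vanish at zero. Since $\ell\le2M\varepsilon$, both have slope at most $-\ell/6\le-1$ on $[-1,1]$. Hence $|\xi_{n-1}|\le1$ implies $|\xi_k|\le1$ for all $k$, and then $|d\xi_0/dy|\ge1/(6\mu)$.

By the choice of $\phi$, the function $\xi_{n-1}=\log(f/\mu)$ decreases in $y$ and vanishes at $\mu$. On the interval $\mathcal I$ where it falls from $1$ to $-1$, its slope is at most $-1/s^2$, with

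$$s^2:=6\mu\,(6/\ell)^{n-1}\ge1 .$$

In particular, $|y-\mu|\le s^2$ on $\mathcal I$.

*Stationary variance.* For $\lambda\in[1/2,2]$, consider the decreasing function

$$\omega(y):=\log\frac{\lambda f(y)}{y+1}.$$

For large $\mu_0$ we have $s^2+1\le\mu/20$, and so $|\omega-\xi_{n-1}|\le4/5$ on $\mathcal I$. Thus $\omega$ has a zero $y_0\in\mathcal I$, and

$$|\omega(y)|\ge\min\{|y-y_0|/s^2,\ 1/5\}\qquad\text{for all }y\ge0 .$$

If $\lambda=1$, then $\mu-1<y_0<\mu$.

By (15), $\pi_{\lambda f}(y+1)/\pi_{\lambda f}(y)=e^{\omega(y)}$. Beyond distance $s+1$ from $y_0$, each tail of $\pi_{\lambda f}$ therefore shrinks at every step by a factor of at most $e^{-1/(5s)}$. It follows that

$$\sum_y(y-y_0)^2\,\pi_{\lambda f}(y)\le Cs^2. \tag{18}$$

*Transfer to the cell.* Take first $\lambda=1$. Run two copies of the birth–death process independently until they meet, and together afterwards. Since $f$ is nonincreasing, their expected distance decays at least as fast as $e^{-t}$. The supremum in Lemma 4 is thus at most $CFe^{-t_0}$. The choice $t_0=\log(1/T)$ gives

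$$\limsup_{t\to\infty}|\Lambda(t)-\pi_f|_1\le CF^2\sqrt T .$$

Both distributions asymptotically have fourth moments at most $CF^4$, since $\pi_f$ is dominated by the Poisson distribution of mean $F$. By the Cauchy–Schwarz inequality, their second moments about $y_0$ asymptotically differ by at most $CF^3T^{1/4}=C$. Together with (18), this proves (16).

If the true translation rate is $k_p'\in[k_p/2,2k_p]$, the candidate rate is multiplied by

$$\lambda=\frac{k_p'(k_p+\gamma_r)}{k_p(k_p'+\gamma_r)}\in[1/2,2].$$

We still have $k_p'/\gamma_r\le T$, so the proof of Lemma 4 applies with response $\lambda f$. The same argument gives $\limsup_t\mathbf E[(X_2(t)-y_0)^2]\le Cs^2$. Since $|y_0-\mu|\le s^2$ and $s\ge1$, the last assertion follows. ∎

The lower and upper bounds combine as follows.

**Corollary 6.** Fix $n\ge2$ and $h\ge1$. There are constants $c,C>0$, depending only on $n$ and $h$, such that

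$$\frac{c\,\mu}{(\log L)^{n-1}}\le\sigma^2(\mu,L)\le\frac{C\,\mu}{(\log L)^{n-1}}$$

whenever $\mu\ge C$, $L\ge\mu^{2n+51}$ and $(\log L)^{n-1}\le c\mu$. Moreover, an error that stays bounded as $\mu\to\infty$ requires $\log L$ to be at least a constant times $\mu^{1/(n-1)}$, and $\log L=\mu^{1/(n-1)}$ suffices. $\triangle$

*Proof.* The quantity $m$ in Theorem 3 is of order $\mu/(\log L)^{n-1}$, and the promoter of Theorem 5 has order one. This gives the two-sided bound and the sufficiency. If $\limsup_t\mathcal E(t)\le B$, then Theorem 3 forces $m\le\max\{12,6000B\}$, which gives the necessity. ∎

### D. Control of the whole distribution

**Theorem 7.** Take the programmable promoter with $n=3$ and $\phi(y)=y$, and any $k_p>0$. For every distribution $\pi$ on $\mathbb N$ and every $\delta>0$, there are a constant $\gamma_r$ and bounded periodic inputs such that, from every initial state,

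$$\limsup_{t\to\infty}|\Lambda(t)-\pi|_1\le\delta.\qquad\triangle$$

*Proof.* By approximation, we may assume that the support of $\pi$ is $\{0,\dots,a\}$. Choose a continuous $g:[0,1]\to[0,\infty)$ that vanishes on $[0,e^{-a}]$ and satisfies

$$g(e^{-y})=(y+1)\,\pi(y+1)/\pi(y),\qquad y=0,\dots,a-1 .$$

By (15), the birth rate $g(e^{-y})$ has stationary distribution $\pi$.

Let $\mathsf A$ be the list $\mathrm{sense}(1)$, $\mathrm{move}(2,3)$. Let $\mathsf B$ be the list $\mathrm{sense}(1)$, $\mathrm{move}(1,3)$, $\mathrm{move}(2,1)$. Both fix state $3$. From state $1$, they end in state $1$ with probabilities $e^{-y}$ and $1-e^{-y}$, respectively, and in state $3$ otherwise.

For $k=0,\dots,d$ in turn, perform a reset, $k$ copies of $\mathsf A$, $d-k$ copies of $\mathsf B$, and $\mathrm{fire}\big(\binom dkg(k/d)\big)$. The response is

$$f_d(y)=\sum_{k=0}^d\binom dkg(k/d)\,e^{-ky}(1-e^{-y})^{d-k}.$$

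This is the Bernstein polynomial of $g$ evaluated at $e^{-y}$, so it converges to $g(e^{-y})$ uniformly in $y$. Dominated convergence in (15) gives $|\pi_{f_d}-\pi|_1\to0$.

Fix a large $d$. The birth–death process is ergodic, and distributions with bounded mean form a tight family. The supremum in Lemma 4 therefore tends to zero as $t_0\to\infty$. Choosing first $t_0$ large and then $T$ small completes the proof. ∎

## V. Examples

### A. Constitutive expression

For $n=1$, we have $H=2$ whatever the value of $L$. Theorem 3 then bounds the error below by a constant times $\mu$, for large $\mu$ and all time-varying inputs. Constant inputs give the variance $\mu(1+k_p/(1+\gamma_r))$ computed in [2], so they already have the optimal order.

### B. The self-repressing gene

For $n=2$ and $\phi(y)=y$, the schedule has three phases. The promoter is released, exposed to its protein for a fixed time, and transcribed if it is still free. The response is

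$$f(y)=\mu\,e^{\ell(1-y/\mu)},$$

where $e^{-\ell}$ is the fraction of promoters that remain free at $y=\mu$. For fixed $\ell$, Laplace's method in (15) shows that the variance-to-mean ratio of $\pi_f$ tends to $1/(1+\ell)$ as $\mu\to\infty$. If one percent of the promoters remain free, this limit is about $0.18$.

With fast constant binding and release, the response has instead the form $F/(1+ay)$. The same calculation then gives a ratio of at least $1/2$.

## VI. Conclusion

In the range of Corollary 6, the least error that a common input can hold with an $n$-state autoregulated promoter is of order $\mu/(\log L)^{n-1}$. A periodic signal attains this order, so population measurements can improve it by at most a constant factor. With unrestricted rates, three separately actuated states suffice to hold any protein distribution approximately.

Several questions remain open. For odd $n$, the optimal promoter uses one reaction that is inhibited by the protein. If only mass-action reactions are allowed, the results place the exponent between $n-2$ and $n-1$ for odd $n\ge3$, while it equals $n-1$ for even $n$. The constants and the power $2n+51$ have not been optimized, and the rates used in Theorem 5 are not claimed to be practical. It would also be useful to know how much of the gain survives with a single light input or with leaky actuators.
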